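# An Approximation Scheme for Adaptive Informative Path Planning with Any Number of Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that search or monitor a changing environment can gain a great deal by reacting to one another's observations. Doing so optimally means solving a partially observable decision problem whose state and action spaces are exponential in the number of robots. Existing guarantees for long missions either pay this exponential cost or lose a factor such as the adaptivity gap.

In this paper, we show that neither is necessary when the environment is *local in space and time*. On graphs of bounded doubling dimension, we compute in quasi-polynomial time a policy that earns a $1-\varepsilon$ fraction of the optimal centralized adaptive utility, using robots that are faster by a factor $1+\varepsilon$. The number of robots and the horizon are part of the input, and the utility need not be submodular. The main tool is a commitment theorem: a group of robots can fix in advance where it will end up and still keep almost all of the benefit of adapting on the way. We show that the problem becomes hard to approximate without the extra speed, the dimension bound, or locality in time. The result applies to search and rescue and to hotspot sampling in Gaussian fields.

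## 1 Introduction

Survivors move and patches of sunlight drift, so a measurement is often useful only nearby and only for a while. During that time it can be decisive, since one robot may detect something that only another can reach. A planner must support such reactions while also deciding where a large team should travel over a long mission.

Singh, Krause and Kaiser [2009] gave an early guarantee for adaptive informative path planning with several robots. They replan with a nonadaptive subroutine and allocate the robots one at a time, avoiding the exponentially large product graph. Their bound loses the adaptivity gap, inflates the budget by a factor proportional to the locality radius, and compares against a union of single robot policies. Their work leaves a basic question: can locality be used to nearly match the optimal adaptive policy on the product graph without paying for its size?

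Later work treats other parts of the problem. For submodular utilities of independent items, the adaptivity gap is two [Bradac *et al.*, 2019]. Submodular orienteering has a polynomial time logarithmic approximation, even with time windows [Belgi and Nutov, 2026]. Polylogarithmic ratios are known for adaptive covering by one robot when all scenarios are listed [Gupta *et al.*, 2017; Navidi *et al.*, 2020; Tan *et al.*, 2023]. Near-optimal planners for transects [Cao *et al.*, 2013] and for observable POMDPs [Golowich *et al.*, 2023] take time exponential in the team size. Near-optimal local policies are known for agents on a fixed network [Qu *et al.*, 2020] and for mobile agents with discounted rewards [DeWeese and Qu, 2024]. We know of no earlier approximation scheme for an arbitrary number of adaptive robots over a long undiscounted horizon.

We give such a scheme for environments in which information and rewards have a limited lifetime. A static field that is swept in one direction is a special case. Static fields with unrestricted revisits, which the formulation of Singh *et al.* allows, are not covered, and we do not prescribe finishing locations. Our contributions are:

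- A *commitment theorem*. Any short summary of the future of an adaptive policy can be fixed in advance at a small multiplicative loss, however unevenly the rewards are distributed.
- An algorithm, TIMETABLE, that comes within $1-\varepsilon$ of the optimal centralized policy in quasi-polynomial time, at speed $1+\varepsilon$, for any number of robots.
- Hardness results when the extra speed, the dimension bound or locality in time is removed.
- Reductions that apply the algorithm to two case studies with correlated, noisy observations.

Several ingredients are borrowed. Speed augmentation is due to Kalyanasundaram and Pruhs [2000]. Random decompositions with portals come from Arora [1998] and Talwar [2004], and the recursive guessing of midpoints follows Chekuri and Pál [2005]. Coupling a process to a conditioned copy of itself goes back to Marton [1986], and truncated geometric radii to Linial and Saks [1993]. Robots that simulate absent teammates appear in Karabag *et al.* [2022].

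## 2 Problem statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n$ nodes, unit edges and shortest path distance $d$. A *site* is a pair $(s,t)$ of a node and a time $t\in\{1,\dots,B\}$. The distance between two sites is $\max\{d(s,s'),|t-t'|\}$.

There are $k$ identical robots, which begin at given nodes at time $0$ and may share nodes. A robot of *speed* $\beta$ that has stopped at $s$ at time $t$ picks its next stop $(s',t')$, with integer $t'>t$ and $d(s,s')\le\beta(t'-t)$. At each stop it may *sample* the site. At unit speed we may assume that it stops at every timestep.

Each site $a$ holds an independent *symbol* $\xi_a$, with a known distribution on a finite set $\Sigma$. Sampling reveals the symbol. The *record* is the set of pairs $(a,\xi_a)$ over all sampled sites.

The utility is a sum of *terms* $u_j\ge0$. Each term depends only on the part of the record in its *footprint* $F_j$, a set of sites, and vanishes when that part is empty. The terms are otherwise arbitrary and are given by value oracles. For an integer $r\ge1$, the instance is *$r$-local* if every footprint has diameter at most $r$.

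Independent symbols do not require independent measurements. A symbol represents the part of a measurement that earlier ones could not predict, and a term represents a posterior expected reward. Section 6 makes this precise.

A *policy* $\pi$ controls all robots, using everything that any of them has observed. Write $U(\pi)$ for its expected utility. The benchmark is

$$\mathrm{OPT}=\max\{U(\pi):\pi\text{ has unit speed}\}.\tag{1}$$

Both adaptivity and communication matter in (1). On a path, place one robot at node $0$ and another at $3m$, where $m\ge2$. A survivor can be rescued at time $m+1$ at a uniformly random node of $\{2m,\dots,4m\}$, and only the site $(0,1)$ reveals that node beforehand. Then $\mathrm{OPT}=1$, while a team that does not adapt, or does not communicate, earns $1/(2m+1)$. By Section 6.1, this instance is $4m$-local.

Throughout, $1/\varepsilon\ge20$ is an integer. Running times count arithmetic operations and oracle calls.

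## 3 Structure in adaptive path planning

We use two kinds of structure. The first is geometric. The graph has *doubling dimension* $\dim$ if every ball can be covered by $2^{\dim}$ balls of half the radius. A *$\rho$-net* is a set of nodes with pairwise distances greater than $\rho$, such that every node is within $\rho$ of the set. A ball of radius $R$ contains at most $(2+R/(1+\rho))^{O(\dim)}$ points of a $\rho$-net.

A *padded decomposition at scale $\Delta$* [Gupta *et al.*, 2003] takes a $\Delta$-net, draws one radius uniformly from $[\Delta,2\Delta]$, and assigns each node to the first net point within that radius. The resulting clusters have diameter at most $4\Delta$. A ball of radius $R\le\Delta$ is split with probability at most $2^{O(\dim)}R/\Delta$. Indeed, splitting requires the random radius to be within $R$ of the distance from the ball's center to one of $2^{O(\dim)}$ nearby net points.

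The second kind of structure is probabilistic: a short summary of a random process can depend strongly on only a few steps. Let $x_0,x_1,\dots,x_N$ be the successive histories of a finite random process, with $x_0$ fixed. Let $M$ be a function of $x_N$. Call step $i$ a *$\gamma$-surprise* if

$$\Pr(M=m\mid x_i)>e^{\gamma}\Pr(M=m\mid x_{i-1}),$$

where $m$ is the value that $M$ eventually takes.

**Proposition 1.** *Suppose that $M$ has at most $e^H$ values and $0<\gamma\le1$. For every $z>0$, with probability at least $1-e^{-z}$, there are at most $9\gamma^{-2}(H/2+z)$ $\gamma$-surprises.*

The bound does not depend on the length of the process. Proofs of all statements are in the Appendix.

## 4 Single crew informative path planning

Adaptive plans are hard to compose because one stretch of the mission ends in a random configuration, from which the next must start. We first remove this randomness for one set of robots, called a *crew*.

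Divide time into *rounds* of $\ell$ timesteps, of which the first may be shorter. Put $\Lambda=\lceil\ln(2kB^2/\varepsilon)\rceil$.

**Theorem 2.** *For every integer $H\ge1$ there is an explicit number $D=(H\Lambda/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ with the following property.*

*Continue a deterministic unit speed policy $\pi$ from a fixed history for some number of rounds. Fix a crew and a set $\mathcal J$ of terms. Suppose that each footprint in $\mathcal J$ lies within one of these rounds, not among the last $D$, and cannot be reached at unit speed by a robot outside the crew. Let $W$ be the expected utility that $\pi$ earns from $\mathcal J$. Let $M$ be a function of the run with at most $e^H$ values.*

*Then for each possible value $m$ there is a randomized policy $\pi_m$ for the crew alone, of speed $1+\varepsilon$, such that:*

1. *$\pi_m$ always ends with the crew positioned as in some run of $\pi$ with $M=m$. It samples only sites that the crew could reach at unit speed.*
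2. *The expected utility $U_{\mathcal J}(\pi_m)$ earned from $\mathcal J$ satisfies*
$$\sum_m\Pr(M=m)\,U_{\mathcal J}(\pi_m)\ \ge\ (1-5\varepsilon)W-\frac{2\varepsilon\,\mathrm{OPT}}{kB}.$$

The crew imagines a run of $\pi$ conditioned on $M=m$, and couples its real observations to that run. By Proposition 1 the two rarely disagree. When they do, the extra speed lets the crew catch up.

This alone would give only an additive guarantee, because the few rounds spent catching up might contain nearly all of the utility. We therefore add the times of the most valuable rounds to the commitment, so that the crew can be in position for them. From such a round it follows $\pi$ freely for a random duration, chosen so that any given round is unlikely to fall in the return trip.

## 5 Multi robot informative path planning

By Theorem 2 it suffices to look for a fixed timetable of positions, with adaptive behavior between its entries. Since the robots are interchangeable, an entry need only say how many of them occupy each point of a net.

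From now on $\varepsilon$ and $\dim$ are constants, and $O(\cdot)$ may depend on them. Set

$$h=\lceil\log_{4/3}(B+n+2)\rceil+1,\qquad \delta=\varepsilon/h,\qquad \ell=r/\varepsilon .$$

Let $H=\lceil\delta^{-c_0}\ln(k+1)\rceil$ for a sufficiently large constant $c_0$, and take $D$ from Theorem 2. Let $N$ be the least multiple of $1/\delta$ with $\varepsilon N\ge D$, and put $L=N\ell$. Thus $L=r(\log 2nkB)^{O(1)}$. The TIMETABLE algorithm has five steps.

1. Draw $\omega$ uniformly from $\{0,\dots,L-1\}$. Cut time into rounds ending at the times congruent to $\omega$ modulo $\ell$, and into *stages* ending at those congruent to $\omega$ modulo $L$. Stop at the first stage boundary at or after $B+n$. By then all robots can gather at a fixed node $o$.

2. Build a binary tree of intervals of stages, with all stages at the root. Split an interval $I$ of $|I|\ge2$ stages at a uniformly random stage boundary that leaves at least $|I|/4$ stages on each side. Its *margin* consists of the $a_I=\lfloor\delta|I|\rfloor$ stages on either side of the split.

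3. For each interval $I$ in the tree, choose an $(a_I\delta L)$-net $\mathcal N_I$. Draw a padded decomposition $\mathcal P_I$ at scale $\Delta_I=c_1|I|L/\delta$. The constant $c_1\ge1$ is chosen so that a ball of radius $3|I|L$ is split with probability at most $\delta$.

4. For each term $j$, fix a node $z_j$ that occurs in $F_j$. *Keep* the term if all of the following hold:
   - $F_j$ lies within one round, which is not among the last $2\varepsilon N$ rounds of its stage.
   - That stage belongs to no margin.
   - For every $I$ containing that stage, the ball of radius $3|I|L$ around $z_j$ lies in one cluster of $\mathcal P_I$.

5. Call PLAN (Algorithm 1) on the root interval, with the starting positions as $X$ and $k$ copies of $o$ as $X'$. Execute the single stage policies that attain its value.

Here $X$, $X'$ and $Y$ are multisets of nodes, and $I_1,I_2$ are the children of $I$.

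> **PLAN**$(I,X,X')$
>
> Split $X$ by the clusters of $\mathcal P_I$ into nonempty parts $X_1,\dots,X_p$.
>
> Return the maximum of $\sum_i\mathrm{GROUP}(I,X_i,X_i')$ over all splittings of $X'$ into $X_1',\dots,X_p'$ with $|X_i'|=|X_i|$.
>
> **GROUP**$(I,X,X')$
>
> If a point of $X'$ is farther than $2|I|L$ from $X$, return $-\infty$.
>
> If $I$ is one stage, return the largest expected utility from kept terms over speed $1+\varepsilon$ policies for these robots that always lead from $X$ to $X'$. Return $-\infty$ if there is no such policy.
>
> Otherwise return the maximum of $\mathrm{PLAN}(I_1,X,Y)+\mathrm{PLAN}(I_2,Y,X')$ over multisets $Y$ of $|X|$ points of $\mathcal N_I$ within $2|I|L$ of $X$.

Algorithm 1: The recursion of TIMETABLE. Single stages are solved by backward induction.

**Theorem 3.** *On an $r$-local instance, TIMETABLE returns a policy $\pi$ of speed $1+\varepsilon$ with*

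$$\mathbb E[U(\pi)]\ \ge\ (1-19\varepsilon)\,\mathrm{OPT}.$$

*Its running time is $\exp\big((r\log(2nkB|\Sigma|))^{O(1)}\big)$ times a polynomial in the input size.*

The time is quasi-polynomial in $n$, $k$ and $B$, even when $r$ is polylogarithmic. The output is also nearly decentralized. Robots exchange observations only within groups of diameter $O(L/\delta)$, and discard them after each stage.

The theorem fails if any of three assumptions is dropped, unless NP has randomized quasi-polynomial time algorithms. This is so even without uncertainty.

**Proposition 4.** *For $|\Sigma|=1$ and any constant $\eta>0$, the following are NP-hard:*

- *(a) earning $(7/8+\eta)\mathrm{OPT}$ at unit speed, with constant $r$ and $\dim$;*
- *(b) earning $(1-1/e+\eta)\mathrm{OPT}$ at any speed, with $r=2$ and unbounded $\dim$;*
- *(c) earning $\eta\,\mathrm{OPT}$ at any speed with one robot on a path, if each footprint uses one node but has unbounded duration.*

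## 6 Case studies

We now apply Theorem 3 to time-varying versions of the two applications studied by Singh *et al.* [2009].

### 6.1 Case Study I: Search and rescue

**Model:** There are independent targets, each a survivor or a cluster of survivors. Target $j$ has a hidden variable $Z_j$ with at most $m$ explicitly listed values. This variable can encode its presence, motion, importance and sensor errors.

The target can be sensed or rescued only in a set of sites $F_j$ of diameter at most $r$. Sampling a site of $F_j$ yields a reading for target $j$, determined by $Z_j$, that site, and the sites of $F_j$ sampled earlier. The reward for $j$ is a nonnegative function of $Z_j$ and the sampled subset of $F_j$, and is zero for the empty subset. Each site belongs to at most $\kappa$ of the sets $F_j$.

**Proposition 5.** *This problem is equivalent to an $r$-local instance with $\log|\Sigma|=O(\kappa(r^{O(1)}+\log m))$. Policies transfer in both directions with the same speed and expected utility.*

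TIMETABLE is therefore a quasi-polynomial time approximation scheme whenever $r$ and $\kappa$ are polylogarithmic. Neither its guarantee nor its number of operations depends on how rare the survivors are.

### 6.2 Case Study II: Hotspot sampling

**Model:** The field $(\mathcal X_a)$ is jointly Gaussian over the sites, with arbitrary means and unit variances. Its covariance satisfies $|C(a,b)|\le c_2e^{-\mathrm{dist}(a,b)/r_0}$. Sampling $a$ returns $\mathcal X_a$ plus independent Gaussian noise of variance $\sigma^2>0$. The numbers $c_2$, $r_0$ and $\sigma$ are constants.

Following Singh *et al.*, the utility is any convex combination of two objectives. One is the total reduction in variance over all sites. The other is the number of sampled sites whose value lies in a given interval $\mathcal R$.

**Proposition 6.** *For every constant $c>0$, a speed $1+\varepsilon$ policy with expected utility at least $(1-19\varepsilon)\mathrm{OPT}-(nB)^{-c}$ can be computed in quasi-polynomial time. Here $\mathrm{OPT}$ is the value of the best unit speed policy that sees the exact measurements.*

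Reading $t$ as a forward coordinate gives the same result for a static field, surveyed by robots that advance one column per step with bounded lateral speed.

## 7 Conclusions

When information and rewards are local in space and time, a slightly faster team can nearly match the optimal centralized adaptive policy, whatever its size. Long range decisions can be made before the mission starts, and adaptation and communication are needed only at short range.

The exponents in Theorem 3 are far too large for direct use, so the result settles a question of approximability and does not supply a practical planner. It remains open whether polynomial time is possible. It is also open whether a similar scheme exists for static fields with unrestricted revisits. Proposition 4(c) does not exclude one, since its rewards depend on time.

## APPENDIX

### Proof of Proposition 1

Let $Z$ be the number of surprises. Fix a value $m$ of positive probability. Let $P$ be the law of the process and $Q$ its law given $M=m$. By Bayes' rule,

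$$\rho_i:=\frac{\Pr(M=m\mid x_i)}{\Pr(M=m\mid x_{i-1})}=\frac{Q(x_i\mid x_{i-1})}{P(x_i\mid x_{i-1})}.$$

Hence $\mathbb E_Q[1/\rho_i\mid x_{i-1}]\le1$, and so $\mathbb E_Q\prod_i\frac{1+1/\rho_i}{2}\le1$.

We have $\frac{1+1/\rho}{2}=\rho^{-1/2}\cosh(\tfrac12\ln\rho)$, and $\prod_i\rho_i=1/\Pr(M=m)$ under $Q$. It follows that $\mathbb E_Q[\cosh(\gamma/2)^Z]\le\Pr(M=m)^{-1/2}$. Averaging over $m$ and applying Cauchy–Schwarz gives

$$\mathbb E[\cosh(\gamma/2)^Z]\le\sum_m\Pr(M=m)^{1/2}\le e^{H/2}.$$

Since $\ln\cosh(\gamma/2)\ge\gamma^2/9$ for $\gamma\le1$, Markov's inequality completes the proof. □

### Proof of Theorem 2

If $\mathrm{OPT}=0$, copying the motion of any run with $M=m$ suffices. Assume $\mathrm{OPT}>0$.

Let $x_i$ be the history of $\pi$ through round $i$, and let $P$ be the law of the run. Let $v_i=v_i(x_{i-1})$ be the expected utility, given $x_{i-1}$, of the terms of $\mathcal J$ in round $i$. Then $W=\mathbb E\sum_{i\ge1}v_i$. Also $v_i\le\mathrm{OPT}$, since the team could copy the motion of $x_{i-1}$ without sampling and then follow $\pi$ for one round. At most $B$ rounds contain sites.

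**Heavy and light rounds.** Put $v_0=\varepsilon\,\mathrm{OPT}/(kB)$, $S_i=v_0+\dots+v_i$ and $q_i=v_i/S_i$. The final sum $S$ is at most $e^\Lambda v_0$. Since $q_i\le\ln(S_i/S_{i-1})$, every run satisfies $\sum_{i\ge1}q_i\le\Lambda$. Set

$$c=2/\varepsilon,\qquad\gamma=\varepsilon/c,\qquad\lambda=146\,\varepsilon^{-6}H\Lambda^2 .$$

The intervals $(\lambda^{-p-1},\lambda^{-p}]$ for $p=1,\dots,1/\varepsilon$ are disjoint. We can therefore fix a $p$ with

$$\mathbb E\sum_{i\ge1}v_i\,\mathbf 1[\lambda^{-p-1}<q_i\le\lambda^{-p}]\le\varepsilon W.\tag{2}$$

Call round $i$ *heavy* if $q_i>\lambda^{-p}$, and *light* if $0<q_i\le\lambda^{-p-1}$. Both properties are determined by $x_{i-1}$. A run has at most $K=\Lambda\lambda^p$ heavy rounds.

Let $M'$ consist of $M$ and the set of heavy rounds. It has at most $e^H(B+1)^K\le e^{H+K\Lambda}$ values.

Let $G=\lceil\varepsilon^{-1}\ln(K/\varepsilon)\rceil$. Define $D$ as the value of $(c+1)^{G+1}$ for $p=1/\varepsilon$. This has the stated order and is at least the value for any other $p$.

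**The policy.** Say that the crew is *in position* for a history $x$ if its robots are where $x$ leaves them. It can then *play* a round from $x$. To do so, it runs $\pi$ using real symbols at the sites that it samples, and privately drawn symbols at the other sites that $\pi$ samples. Sites of this round have not been sampled before, so the outcome has law $P(\cdot\mid x)$ whatever happened earlier. The crew really earns the terms of $\mathcal J$ in this round, because only the crew can reach them.

The policy $\pi_m$ first draws $M'$ given $M=m$. Let $Q$ be the law of the run given this value. The policy also draws independent *clocks* $g_i\in\{0,\dots,G\}$ with $\Pr(g_i\ge g)=(1-\varepsilon)^g$ for $g\le G$.

It then generates an *imagined run* $x_1,x_2,\dots$. Whenever it starts round $i$ in position for $x_{i-1}$, it acts as follows.

- **(a)** If $i$ is heavy, it makes an *excursion*. With $w=(c+1)^{g_i}$, it plays $w$ consecutive *active* rounds starting from $x_{i-1}$. Independently of their outcome, it extends the imagined run by $(c+1)w$ rounds according to $Q$. It spends the remaining $cw$ *return* rounds traveling into position.
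- **(b)** If $i$ is light and none of $i+1,\dots,i+c$ is heavy, it plays one round, with outcome $y$. With probability $\min\{1,Q(y\mid x_{i-1})/P(y\mid x_{i-1})\}$ it sets $x_i=y$. Otherwise there is a *mismatch*, and it draws $x_i$ in proportion to $(Q(\cdot\mid x_{i-1})-P(\cdot\mid x_{i-1}))_+$. After a mismatch it extends the imagined run by $c$ more rounds according to $Q$, and spends these *recovery* rounds traveling into position.
- **(c)** Otherwise it draws $x_i$ from $Q(\cdot\mid x_{i-1})$ and copies its motion without sampling.

The test in (b) is possible because $M'$ lists the heavy rounds.

After $w$ played rounds, with $w=1$ in case (b), a robot is within $(c+2)w\ell=(1+\varepsilon)cw\ell$ of its destination. It has $cw\ell$ timesteps to get there, so speed $1+\varepsilon$ suffices. Heavy and light rounds are followed by at least $D$ rounds, so every trip ends in time.

In all three cases, each new $x_i$ has law $Q(\cdot\mid x_{i-1})$ given the clocks and the preceding steps. The imagined run therefore has the chosen value of $M'$. This proves claim 1.

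**The utility earned.** Now let $m$ have the law of $M$. The imagined run then has law $P$ and is independent of the clocks. From here on, $v_i$ refers to the imagined run.

Recovery rounds are never heavy. Hence each excursion starts at the first heavy round not covered by an earlier one. The event that an excursion with $w$ active rounds starts at $i$ is therefore determined by $x_{i-1}$ and the clocks.

On this event, the real expected utility of the active rounds is $\mathbb E_P[v_i+\dots+v_{i+w-1}\mid x_{i-1}]$. The imagined sum $v_i+\dots+v_{i+w-1}$ has the same expectation given $x_{i-1}$ and the clocks. A round played under (b) earns $v_i$ in expectation, whether or not it ends in a mismatch. Calling all other rounds *lost*, we obtain

$$\sum_m\Pr(M=m)\,U_{\mathcal J}(\pi_m)\ \ge\ W-\mathbb E\sum_{t\text{ lost}}v_t .\tag{3}$$

**The utility lost.** A lost round with $v_t>0$ is counted in (2), or is a return round, or is a light recovery round, or is a light round at most $c$ rounds before a heavy one.

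*Return rounds.* Fix the imagined run and a round $t$. For a heavy round $i<t$, define $g$ by $(c+1)^g\le t-i<(c+1)^{g+1}$. An excursion starting at $i$ covers $t$ exactly when $g_i\ge g$, and has $t$ as a return round exactly when $g_i=g$. Moreover,

$$\Pr(g_i=g)\le\varepsilon\Pr(g_i\ge g)+(1-\varepsilon)^G .$$

Whether an excursion starts at $i$ depends only on earlier clocks, and at most one excursion covers $t$. Summing over heavy $i$, round $t$ is a return round with probability at most $\varepsilon+K(1-\varepsilon)^G\le2\varepsilon$. Return rounds thus cost at most $2\varepsilon W$.

*Recovery after an unsurprising round.* Surprises here are $\gamma$-surprises for $M'$. Given $x_i$ and $M'$, the rest of the imagined run is independent of whether round $i$ had a mismatch. So, given the entire imagined run and that round $i$ is played under (b), a mismatch has probability

$$\Big(1-\frac{P(x_i\mid x_{i-1})}{Q(x_i\mid x_{i-1})}\Big)_+ .$$

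This is at most $\gamma$ unless $i$ is a surprise. Given the imagined run, a round is therefore spent recovering from an unsurprising round with probability at most $c\gamma=\varepsilon$. These rounds cost at most $\varepsilon W$.

*The remaining light rounds.* Each lies at most $c$ rounds before a heavy round or at most $c$ rounds after a surprise. By Proposition 1, except with probability $e^{-\Lambda}$, the number of surprises is at most

$$36\varepsilon^{-4}\big(H/2+K\Lambda/2+\Lambda\big)\le72\,\varepsilon^{-4}HK\Lambda .$$

In that case there are at most $146\,\varepsilon^{-5}HK\Lambda=\varepsilon\lambda^{p+1}$ such rounds. Each has $v_t\le\lambda^{-p-1}S$, so together they cost at most $\varepsilon S$, whose expectation is $\varepsilon(W+v_0)$. The exceptional event costs at most $e^{-\Lambda}e^{\Lambda}v_0=v_0$.

Together with (2), the total loss is at most $5\varepsilon W+2v_0$. Substituting in (3) proves claim 2. □

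### Proof of Theorem 3

We use three lemmas. Write $U'$ for the expected utility from kept terms.

**Lemma 7.** *Each term is kept with probability at least $1-12\varepsilon$.*

*Proof.* A round boundary cuts the footprint with probability at most $r/\ell=\varepsilon$. Its first time falls in the last $2\varepsilon N$ rounds of a stage with probability $2\varepsilon$.

A stage belongs to at most $h$ intervals of the tree. An interval $I$ with $|I|\ge2$ has at least $(|I|-1)/2\ge|I|/4$ possible splits. At most $2\delta|I|$ of them put the stage in its margin. Margins therefore contribute at most $8\delta h=8\varepsilon$. The padded decompositions contribute at most $\delta h=\varepsilon$. □

**Lemma 8.** *If the root call has finite value, the returned policy has speed $1+\varepsilon$ and expected utility at least that value.*

*Proof.* Robots at the same node are interchangeable. Each selected call can thus be executed by a set of robots, which it divides among its subcalls. Consecutive calls agree on the positions, so the policy is feasible.

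Suppose that a robot samples the footprint of a kept term $j$, and that $I$ contains the stage of $j$. At the start of $I$, the robot was within $(1+\varepsilon)|I|L+r\le3|I|L$ of $z_j$. It was therefore in the cluster of $\mathcal P_I$ containing $z_j$.

By induction from the root, all robots that sample $F_j$ belong to one single stage call. The utility from kept terms is hence the sum of the utilities of these calls. The other terms are nonnegative. □

**Lemma 9.** *Let $\pi^*$ be a deterministic optimal policy for (1), extended to gather the robots at $o$. For every outcome of steps 1–4, the root call has value at least $(1-5\varepsilon)U'(\pi^*)-2\varepsilon\,\mathrm{OPT}$.*

*Proof.* Draw a run of $\pi^*$. We turn it into choices for the recursion and bound their expected value.

**Rounding the routes.** For each robot, let $s_0,s_1,\dots$ be its positions at the stage boundaries. Consecutive positions are at most $L$ apart.

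Process the tree from the root down. Suppose that $I$ is split at boundary $b$, that $a=a_I\ge1$, and that consecutive positions within $I$ are at most $L'$ apart, where $L'$ is an integer. Move $s_b$ to a point of $\mathcal N_I$ within $a\delta L$. This point is within $a(L'+\delta L)$ of both $s_{b-a}$ and $s_{b+a}$. Respace the positions in between along shortest paths, so that consecutive ones are at most $L'+\delta L$ apart. Here $\delta L$ is an integer. If $a_I=0$, then $\mathcal N_I=\mathcal V$ and nothing is changed.

This operation changes only positions strictly inside the margin of $I$, and leaves the ends of $I$ fixed. At the end:

- all positions at splits lie on the required nets;
- consecutive positions are at most $L+h\delta L=(1+\varepsilon)L$ apart;
- a stage outside all margins has its original positions at both ends.

The last point includes the possibly shorter first stage, since $a_I<|I|/4$. The rounded routes thus specify an admissible choice in every call, and every resulting single stage call has value at least zero.

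**Forming crews.** Consider a stage outside all margins. Link a robot to a kept term $j$ of this stage if it starts the stage within $L+r$ of $z_j$. An unlinked robot cannot reach $F_j$ at unit speed. Each connected component of these links defines a crew and its set of terms $\mathcal J$. The components depend only on the history at the start of the stage.

Let $I$ contain the stage. At the start of $I$, the rounded position of a robot linked to $j$ is within $(1+\varepsilon)(|I|-1)L+L+r\le3|I|L$ of $z_j$. As in Lemma 8, robots linked to the same term are never separated. Each crew therefore lies in one single stage call, and its starting positions have diameter $O(L/\delta)$.

**Committing a crew.** Let $t^*$ be the time $\varepsilon L$ steps before the end of the stage. Assign every node to a nearest point of a fixed $(\varepsilon^2L/2)$-net. Let $M$ list how many crew members are assigned to each net point at time $t^*$.

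Only $\delta^{-O(1)}$ net points are within reach, a bound that does not depend on $L$. So $M$ has at most $e^H$ values when $c_0$ is large enough. The $\varepsilon N\ge D$ rounds before $t^*$ contain no kept term. Hence Theorem 2 applies to the rounds up to $t^*$, given the history at the start of the stage.

Let $m$ be the value of $M$ in the drawn run, and let the crew execute $\pi_m$ on fresh symbols. At time $t^*$, its robots can be matched to the crew's positions in the drawn run, each within distance $\varepsilon^2L$. Each robot is then within $\varepsilon^2L+\varepsilon L$ of its partner's position at the end of the stage. It gets there in the remaining $\varepsilon L$ steps at speed $1+\varepsilon$.

No crew samples a footprint belonging to another crew. Robots outside all crews travel to their end positions without sampling. This gives a feasible policy for each single stage call. Randomization does not raise the optimum of such a call, so its value is at least the sum of $U_{\mathcal J}(\pi_m)$ over its crews.

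Now average over the drawn run. There are at most $kB$ crews over all stages, and their terms account for all of $U'(\pi^*)$. By Theorem 2, the expected total value is at least $(1-5\varepsilon)U'(\pi^*)-2\varepsilon\,\mathrm{OPT}$. The root call maximizes over all choices, so it does at least as well. □

Combining the three lemmas,

$$\mathbb E[U(\pi)]\ge\big((1-5\varepsilon)(1-12\varepsilon)-2\varepsilon\big)\mathrm{OPT}\ge(1-19\varepsilon)\mathrm{OPT}.$$

**Running time.** In a call on $I$, all positions lie in a ball of radius $O(\Delta_I)$. At the root this holds because $|I|L\ge n$. Elsewhere it holds because the parent interval has at most $4|I|$ stages. Thus $X$ meets $O(1)$ clusters of $\mathcal P_I$.

The multiset $X'$ is supported on $\{o\}$ or on the net of an ancestor, and $Y$ is supported on $\mathcal N_I$. Each of these sets has pairwise distances greater than $a_I\delta L$. If $a_I\ge1$, then $\Delta_I/(a_I\delta L)=O(\delta^{-3})$. Otherwise $\Delta_I=O(L/\delta^2)$. Since $L\ge1/\delta$, the ball contains $L^{O(1)}$ points of each set in both cases.

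Each call therefore makes $(k+1)^{L^{O(1)}}$ subcalls, and the recursion has depth at most $2h$.

In a single stage call, $L^{O(1)}$ sites are within reach. A decision consists of a subset of them to sample and a multiset of pairs of current and next stops. The tree of histories has size $\exp(L^{O(1)}\log(2k|\Sigma|))$, and backward induction on it finds the best policy that always ends at $X'$. Substituting $L=r(\log2nkB)^{O(1)}$ gives the stated time. □

### Proof of Proposition 4

(a) Given a 3-CNF formula, take a box in $\mathbb Z^3$. Join every two lattice points at $\ell_\infty$ distance one by a path of length two.

For each literal add a *track* of unit edges between such neighboring points, rising one layer per edge. The two tracks of a variable begin at one point of layer $0$, where a robot starts. The tracks are otherwise disjoint. Keep track $i$ at lateral position $(i,0)$. For each clause in turn, move its three tracks one at a time along the row $(\cdot,1)$ to $(0,2)$, $(1,2)$ and $(2,2)$, and then move them back.

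The graph has polynomial size and bounded degree. Distances between lattice points are within a factor two of $\ell_\infty$ distances, so $\dim=O(1)$.

Suppose that the three tracks of a clause are together in layer $t$. Its term pays one if any of these three points is sampled at time $t$, so $r\le4$. A unit speed robot can be in layer $t$ at time $t$ only by following one track throughout. Hence $\mathrm{OPT}$ is the maximum number of simultaneously satisfiable clauses. This is NP-hard to approximate within $7/8+\eta$ [Håstad, 2001].

(b) Given a maximum coverage instance, take a star with one leaf per set, $k$ robots at the center and $B=1$. The term of an element pays one if a leaf whose set contains it is sampled. At any speed, this is maximum coverage with $k$ sets, which is NP-hard to approximate within $1-1/e+\eta$ [Feige, 1998].

(c) Take a graph with vertices $1,\dots,n$, none isolated, and edges $e_1,e_2,\dots$. The robot moves on a path with nodes $1,\dots,n$. The term of vertex $s$ pays one if $(s,in)$ is sampled for every edge $e_i$ containing $s$. At any speed, the sets of terms that can be earned together are exactly the independent sets. Maximum independent set is NP-hard to approximate within any constant factor [Zuckerman, 2007]. □

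### Proof of Proposition 5

We use the transform of Rosenblatt [1952]. Order simultaneous samples in a fixed way. The targets remain independent given the observations. So the conditional law of the reading of $j$ at $a$ depends only on the earlier samples and readings of $j$.

There are at most $2^{|F_j|}m$ such laws, each with at most $m$ outcomes. Represent each by a partition of $[0,1]$ into intervals whose lengths are the outcome probabilities. Their common refinement has at most $2^{|F_j|}m^2$ cells.

For every $j$ with $a\in F_j$, let the symbol of $a$ include the cell containing an independent uniform variable. Since $|F_j|=O(r^{O(1)})$, the alphabet has the stated size.

The record on $F_j$ determines readings for $j$, in order, with the correct joint law. Define $u_j$ as the expected reward for $j$ given those readings. Any policy for the original problem can now be run on symbols, with the same expected utility.

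Conversely, a robot that sees a real reading draws a point uniformly from the interval of that reading, and uses the cell of that point. Given the past, the point is uniform on $[0,1]$, independently for different targets. The resulting record therefore has the same law as in the symbol model, and the expected utilities again agree. □

### Proof of Proposition 6

Let $\nu=nB$ be the number of sites. Let $\zeta$ be a sufficiently small constant multiple of $\nu^{-c-2}$. After sampling a set $A$, the posterior covariance is

$$C_A(a,b)=C(a,b)-C_{aA}(C_{AA}+\sigma^2I)^{-1}C_{Ab}.$$

Balls of sites have polynomial volume, so the absolute row sums of $C$ are $O(1)$. Hence $\|C\|=O(1)$. Comparing with the posterior after sampling every site gives

$$C_A(a,a)\ge[\sigma^2C(C+\sigma^2I)^{-1}]_{aa}\ge\frac{\sigma^2}{\|C\|+\sigma^2}=\Omega(1).\tag{4}$$

**Localizing the covariance.** We approximate the inverse by a polynomial, as in Demko *et al.* [1984]. Obtain $\tilde C$ from $C$ by zeroing the entries at distance greater than $O(\log(1/\zeta))$, so that $\|C-\tilde C\|\le\zeta$.

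For every $A$, the spectrum of $\tilde C_{AA}+\sigma^2I$ lies in $[\sigma^2/2,O(1)]$. Truncating the Neumann series gives a single polynomial $f$ of degree $O(\log(1/\zeta))$ such that $f(\tilde C_{AA})$ is within $\zeta$ of the inverse of this matrix. Define

$$\tilde C_A(a,b)=\tilde C(a,b)-\tilde C_{aA}\,f(\tilde C_{AA})\,\tilde C_{Ab}.$$

Then $|\tilde C_A(a,b)-C_A(a,b)|=O(\zeta)$. For some $R=O(\log^2(1/\zeta))$, the value $\tilde C_A(a,b)$ depends only on the sites of $A$ within $R$ of $a$. It vanishes if $b$ is farther than $R$ from $a$.

**Symbols.** Order the samples by time, breaking ties in a fixed way. Let $A_b$ be the set sampled before $b$. Let $\chi_b$ be the measurement at $b$, centered and scaled by its predictive mean and standard deviation. Under any policy, $\chi_b$ is standard normal given the past. These variables determine the measurements, and conversely.

The final posterior of $\mathcal X_a$ is normal, with variance $C_A(a,a)$ and mean

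$$\mu_a=\mathbb E[\mathcal X_a]+\sum_{b\in A}\frac{C_{A_b}(a,b)}{\sqrt{C_{A_b}(b,b)+\sigma^2}}\;\chi_b .$$

Let the symbol $\xi_b$ be $\chi_b$ clipped to $[-1/\zeta,1/\zeta]$ and rounded to a multiple of $\zeta$. Then $|\Sigma|=O(\zeta^{-2})$, and the expected rounding error is $O(\zeta)$.

Define $\tilde\mu_a$ by the same formula, with $\tilde C_{A_b}$ in place of $C_{A_b}$ and $\xi_b$ in place of $\chi_b$. It depends only on the record within $2R$ of $a$. Under any policy, $\mathbb E|\mu_a-\tilde\mu_a|=O(\nu\zeta)$.

**Terms.** Let $\alpha$ be the weight of variance reduction. Give site $a$ the term

$$u_a=\alpha\big(1-\tilde C_A(a,a)\big)_++(1-\alpha)\,\mathbf 1[a\in A]\,\Pr\big(\mathsf N(\tilde\mu_a,\tilde C_A(a,a))\in\mathcal R\big).$$

It is nonnegative and vanishes on the empty record, so this is a $4R$-local instance. With $\mu_a$ and $C_A$ in place of their approximations, the expected sum of these terms is the true expected utility.

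By (4), the normal probability is $O(1)$-Lipschitz in the mean and the variance. Hence the expected utility of every policy changes by at most $O(\nu^2\zeta)\le\nu^{-c}/2$.

A policy that sees the exact $\chi_b$ can be imitated by one that sees only $\xi_b$ and draws $\chi_b$ from its conditional law. This leaves the law of the record unchanged. So the optimum of the local instance is at least $\mathrm{OPT}-\nu^{-c}/2$.

Apply Theorem 3 to that instance, and execute the result on symbols computed from the real measurements. This loses at most another $\nu^{-c}/2$. Since $R$ and $\log|\Sigma|$ are polylogarithmic, the time is quasi-polynomial. □
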